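# The Worst-Case Convergence of the Conjugate Gradient with Inexact Inner Solves

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the worst-case error of the preconditioned conjugate gradient, up to constant factors in front and in the exponent, when every system in the preconditioner is solved to relative accuracy $\delta\le 1/2$ and all other arithmetic is exact. If $\kappa\ge2$ bounds the relative condition number, the method converges at its usual rate for about $1/\delta$ iterations, then slows to a polynomial rate, and finally stalls at error $\kappa^{-\Theta(1/(\delta\sqrt\kappa))}$. It is therefore guaranteed to reach error $\epsilon$ in $O(\sqrt\kappa\log(1/\epsilon))$ iterations exactly when $\delta=O(1/(\sqrt\kappa\log(1/\epsilon)))$. The same tolerance suffices for the two-term flexible variant, and it allows either method to be used at every level of a recursive solver for diagonally-dominant systems. We also show that the fully orthogonalized variant can need $\Omega(\sqrt\kappa+\delta^2\kappa)$ iterations per digit, which is tight.

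**Keywords:** Conjugate Gradient, Preconditioners, Inner-Outer Iterations

## 1. INTRODUCTION

We determine how well the preconditioned conjugate gradient, `PCG`, solves $Ax=b$ when the systems in its preconditioner $B$ are solved inaccurately. Let $A$ and $B$ be symmetric positive definite, let $\kappa\ge2$ bound the condition number of $B^{-1}A$, and let $0<\delta\le1/2$. Whenever the method asks for $B^{-1}r$, it receives an arbitrary vector $z$ such that

$$\|z-B^{-1}r\|_B\le\delta\,\|B^{-1}r\|_B .$$

We call such a $z$ *$\delta$-accurate*. All other arithmetic is exact. The *error* after $t$ iterations is $\|x_t-x\|_A/\|x\|_A$. The *worst-case error* is its supremum over all dimensions, all such $A$ and $B$, all $b$, and all $\delta$-accurate answers. We show that it is governed by

$$\Lambda(t)\stackrel{\rm def}{=}\frac{\ln\left(1+\min(\delta t,\sqrt\kappa)\right)}{\delta\sqrt\kappa}.$$

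**Theorem 1.1 (PCG).** *There are absolute constants $c,C>0$ such that, for all $t\ge1$, the worst-case error of `PCG` after $t$ iterations lies between $e^{-C\Lambda(t)}$ and $Ce^{-c\Lambda(t)}$. One instance attains the lower bound for all $t$. It has dimension $O(\sqrt\kappa/\delta)$, and its inner solver is a fixed linear map.*

For $t\le1/\delta$ we have $\Lambda(t)=\Theta(t/\sqrt\kappa)$, as with exact solves. From then until $t=\sqrt\kappa/\delta$ the error falls like a power of $\delta t$, and after that it can stop falling. To read off the tolerance, fix $\epsilon\le1/2$ and write $\delta=M/(\sqrt\kappa\ln(1/\epsilon))$.

- If $M$ is a small enough constant, error $\epsilon$ is reached in $O(\sqrt\kappa\ln(1/\epsilon))$ iterations.
- For larger $M$, reaching it can take $(e^{M/C}-1)/\delta$ iterations.
- If $M$ exceeds a large constant times $\ln\kappa$, it may never be reached.

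Two variants of `PCG` were designed for inexact solves. `LocalCG` makes each search direction conjugate to the previous one, and `FullCG` makes it conjugate to all previous ones.

**Theorem 1.2 (Short Runs).** *If $t\le 1/(12\delta)$, then the error of `PCG` and of `LocalCG` after $t$ iterations is at most $2e^{-t/(5\sqrt\kappa)}$.*

**Theorem 1.3 (FullCG).** *Let $\tau=\sqrt\kappa+\delta^2\kappa$. There are absolute constants $c,C>0$ such that the worst-case error of `FullCG` after $t$ iterations lies between $e^{-Ct/\tau}$ and $Ce^{-ct/\tau}$. The lower bound also holds for `LocalCG`.*

The proofs of Theorems 1.1 and 1.2 track two scalars, $C_k$ and $D_k$, that vanish when the solves are exact. The first controls how short the steps can become. The second controls how much progress a given sequence of step lengths guarantees. Each obeys an exact one-step identity, so we never need the global orthogonality of the residuals, which inexact solves destroy. For the lower bound, the inner solver rotates its answer by a fixed small angle, which makes $C_k$ grow at the fastest possible order.

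### 1.1 Recursive Solvers

In the nearly-linear time solver of Spielman and Teng [17], each system in a preconditioner is solved by a recursive call, and so only approximately. They note in a footnote that they could not use the conjugate gradient in this recursion, for want of an analysis under inexact solves. They use instead the inexact Chebyshev method of Golub and Overton [4], with $\delta$ about $1/(200\kappa)$ [17, Theorem 8.2]. Their later treatment [18] avoids the issue because a fixed number of Chebyshev iterations is a symmetric linear operator. The conjugate gradient is not linear, but it has the advantage of needing no eigenvalue bounds to choose its steps.

In Section 6 we show that the recursion works with the unmodified `PCG`, with $\delta=\Theta(1/(\sqrt\kappa\log\kappa))$. This does not improve the best running times for these systems.

### 1.2 Short Recurrences

Paige [15] and Greenbaum [6] analyzed the Lanczos and conjugate gradient recurrences under rounding errors, and Musco, Musco and Sidford [11] extended this theory to matrix functions. The result closest to Theorem 1.2 is due to Dereziński, Musco and Yang [3]. They prove that the preconditioned Lanczos method reaches error $\epsilon$ in $O(\sqrt\kappa\log(\kappa/\epsilon))$ iterations if $\delta\le(\epsilon/\kappa n)^{O(1)}$, where $n$ is the dimension. Our tolerance is independent of $n$, is logarithmic in $\epsilon$, and is optimal for `PCG`.

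`LocalCG` is the method of Golub and Ye [5], and is the shortest truncation of the method of Notay [14]. Bouwmeester, Dougherty and Knyazev [2] observed in experiments that `PCG` stalls with non-symmetric preconditioners on which `LocalCG` does well. Powell [16] described a related failure of the same recurrence on non-quadratic functions. We know of no earlier bound that says when the stall begins or at what error. We do not determine the worst case of `LocalCG` beyond $1/(12\delta)$ iterations.

The identities $C_k=0$ and $D_k=0$ for exact solves go back to Hestenes and Stiefel [7]. Strakoš and Tichý [19] showed that error identities resting only on local orthogonality survive rounding. Karimi and Vavasis [8] derived the $\sqrt\kappa$ rate of the exact method from a potential function rather than from polynomials. Section 3 is in the spirit of both.

### 1.3 Full Orthogonalization

`FullCG` was studied by Axelsson and Vassilevski [1] and by Notay [14], who compared it with an exact run for a nearby preconditioner when the inner errors are small. We regard the upper bound in Theorem 1.3 as a form of Notay's result and claim no novelty for it. We include a short proof, adapted from the argument of Nemirovski [13] (see also [12]).

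Knyazev and Lashuk [9] proved that `FullCG` can be as slow as steepest descent if the preconditioner may vary arbitrarily subject to the bound $\kappa$. Our lower bound covers answers that stay close to those of one fixed preconditioner. It shows that the $\sqrt\kappa$ rate is lost once $\delta\gg\kappa^{-1/4}$.

## 2. NOTATION

We write $\|y\|_A=\sqrt{y^TAy}$. If $A$ and $B$ are positive semi-definite with the same nullspace, everything applies on their common range.

> $x_t=$ `PCG`$(A,B,b,t)$
>
> (0) Set $x_0=0$, $r_0=b$ and $p_{-1}=0$.
>
> (1) For $k=0$ to $t-1$, stopping early if $r_k=0$:
>
> (a) Let $z_k$ be a $\delta$-accurate solution of $Bz=r_k$.
>
> (b) Set $p_k=z_k+\beta_kp_{k-1}$, where $\beta_0=0$ and $\beta_k=r_k^Tz_k/r_{k-1}^Tz_{k-1}$.
>
> (c) Set $x_{k+1}=x_k+\alpha_kp_k$ and $r_{k+1}=r_k-\alpha_kAp_k$, where $\alpha_k=r_k^Tz_k/p_k^TAp_k$.

`LocalCG` differs only in using $\beta_k=-z_k^TAp_{k-1}/p_{k-1}^TAp_{k-1}$ for $k\ge1$. In `FullCG`, $x_{k+1}$ is the vector in the span of $z_0,\dots,z_k$ that is closest to $x$ in the $A$-norm. With exact solves the three methods coincide. In proving upper bounds we may assume that no residual vanishes.

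After changing variables by $B^{1/2}$ and scaling, we may assume that

$$B=I\quad\text{and}\quad I/\kappa\preccurlyeq A\preccurlyeq I.$$

We set

$$d_k=x-x_k,\qquad r_k=Ad_k,\qquad f_k=\|d_k\|_A^2,\qquad \rho_k=\|r_k\|^2,\qquad h_k=f_k/\rho_k.$$

Then $\|Ay\|\le\|y\|_A$ for all $y$, $\|d_k\|^2\le\kappa f_k$, and $1\le h_k\le\kappa$.

The iterates do not change if $z_k$ is multiplied by a positive number. A $\delta$-accurate $z_k$ makes an acute angle of sine at most $\delta$ with $r_k$. So, except in Section 5, we scale it so that

$$z_k=r_k+e_k,\qquad e_k\perp r_k,\qquad \|e_k\|\le\eta\|r_k\|,\qquad \eta\stackrel{\rm def}{=}\frac{\delta}{\sqrt{1-\delta^2}}\le\frac{2\delta}{\sqrt3}.$$

In terms of $s_k=p_k/\rho_k$, with $s_{-1}=0$, `PCG` becomes

$$s_k=s_{k-1}+z_k/\rho_k,\qquad d_{k+1}=d_k-\gamma_ks_k,\qquad \gamma_k=1/\|s_k\|_A^2. \tag{1}$$

By induction on $k$,

$$\langle r_k,s_{k-1}\rangle=0,\qquad\langle r_k,s_k\rangle=1,\qquad f_{k+1}=f_k-\gamma_k. \tag{2}$$

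Finally, we define

$$N_k=\rho_k\|s_k\|_A^2,\qquad N_k'=\rho_k\|s_{k-1}\|_A^2,\qquad g_k=\gamma_k/f_k,\qquad G_k=\sum_{j<k}g_j .$$

Thus $1/N_k=g_kh_k$ is the step length, and $f_k\le e^{-G_k}f_0$.

## 3. CONVERGENCE

The first lemma shows that the steps shrink slowly. Let

$$C_k=\langle r_k,r_{k+1}\rangle/\gamma_k,\qquad C_{-1}=0 .$$

Substituting $r_{k+1}=r_k-\gamma_kAs_k$ and $r_{k-1}=r_k+\gamma_{k-1}As_{k-1}$ gives

$$C_k=N_k-\langle r_k,As_k\rangle,\qquad C_{k-1}=N_k'+\langle r_k,As_{k-1}\rangle. \tag{3}$$

Both hold for $k=0$ as well.

**Lemma 3.1 (Step Lengths).** *In `PCG`,*

$$C_k-C_{k-1}=\langle e_k,A(s_k+s_{k-1})\rangle, \tag{4}$$

*and $N_k\le(1+2\eta(k+1))^2$.*

*Proof.* By (1), $N_k-N_k'=\langle z_k,A(s_k+s_{k-1})\rangle$. Together with (3), this gives (4).

We have $\|r_k-r_{k+1}\|^2=\gamma_k^2\|As_k\|^2\le\gamma_k$. Expanding the square and dividing by $\gamma_k$ gives

$$N_k+N_{k+1}'\le1+2C_k .$$

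Let $\sigma_k=\sqrt{1+2C_k}$. Then $\|r_k\|\|As_k\|\le\sqrt{N_k}\le\sigma_k$ and $\|r_k\|\|As_{k-1}\|\le\sqrt{N_k'}\le\sigma_{k-1}$. So (4) implies

$$\sigma_k^2-\sigma_{k-1}^2\le2\eta(\sigma_k+\sigma_{k-1}).$$

Hence $\sigma_k\le\sigma_{k-1}+2\eta$, and $\sigma_{-1}=1$. ∎

The second lemma turns step lengths into progress. It measures the inner error at step $k$ by

$$w_k=\frac{\|e_k\|\sqrt{f_k}}{\rho_k\sqrt\kappa}.$$

**Lemma 3.2 (Progress).** *Run (1) with arbitrary vectors $e_j\perp r_j$. If $\sum_{j<k}w_j\le1$, then*

*(a) $f_j\|s_j\|^2\le4\kappa$ for all $j<k$,*

*(b) $\sum_{j<k}h_j\le4\kappa(2+G_k)$, and*

*(c) $G_k\ge\dfrac1{2\sqrt\kappa}\displaystyle\sum_{j<k}N_j^{-1/2}-1$.*

*Proof.* Let $D_j=f_j\|s_{j-1}\|^2-\langle d_j,s_{j-1}\rangle$, so that $D_0=0$. By (1) and (2), we also have $D_{j+1}=f_j\|s_j\|^2-\langle d_j,s_j\rangle$. Set

$$v=2f_js_{j-1}-d_j,\qquad v'=2f_js_j-d_j .$$

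Then

$$\|v\|^2=\|d_j\|^2+4f_jD_j,\qquad\|v'\|^2=\|d_j\|^2+4f_jD_{j+1}.$$

So $K_j=\sqrt{\kappa+4D_j}$ is real, $\|v\|\le\sqrt{f_j}K_j$, and $\|v'\|\le\sqrt{f_j}K_{j+1}$.

We have $v'-v=2f_jz_j/\rho_j$, and (2) gives $\langle r_j,v+v'\rangle=0$. Therefore

$$K_{j+1}^2-K_j^2=\frac{\|v'\|^2-\|v\|^2}{f_j}=\frac{2\langle e_j,v+v'\rangle}{\rho_j}\le2\sqrt\kappa\,w_j(K_j+K_{j+1}).$$

It follows that $K_{j+1}\le K_j+2\sqrt\kappa\,w_j$, and so $K_j\le3\sqrt\kappa$ for all $j\le k$. For $j<k$ we obtain $2f_j\|s_j\|\le\|v'\|+\|d_j\|\le4\sqrt{\kappa f_j}$, which is (a).

As the $f_j$ decrease, (a) also gives $f_j\|s_{j-1}\|^2\le4\kappa$ for $j\le k$. Using (2), for $j<k$,

$$f_j\left(\|s_j\|^2-\|s_{j-1}\|^2\right)=f_j\left(\frac{\|z_j\|^2}{\rho_j^2}+\frac{2\langle e_j,s_{j-1}\rangle}{\rho_j}\right)\ge h_j-4\kappa w_j .$$

Summation by parts shows that the left-hand sides add up to

$$f_k\|s_{k-1}\|^2+\sum_{j<k}\gamma_j\|s_j\|^2\le4\kappa(1+G_k).$$

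This proves (b). Finally, by Cauchy–Schwarz,

$$\sum_{j<k}N_j^{-1/2}=\sum_{j<k}\sqrt{g_jh_j}\le\sqrt{4\kappa\,G_k(2+G_k)}\le2\sqrt\kappa\,(1+G_k). \qquad ∎$$

### 3.1 PCG

**Proposition 3.3 (PCG Upper Bound).** *Let*

$$\ell(t)=\frac1{2\sqrt\kappa}\sum_{k<t}\frac1{1+2\eta(k+1)} .$$

*If $\eta^2t\,(9+4\ell(t))\le1$, then `PCG` satisfies $f_t\le e^{1-\ell(t)}f_0$.*

*Proof.* We may assume that $G_t\le\ell(t)$. We show by induction that $\sum_{j<k}w_j\le1$ for all $k\le t$. If this holds for some $k<t$, then Lemma 3.2(b) and $h_k\le\kappa$ give

$$\sum_{j\le k}h_j\le\kappa\,(9+4\ell(t)).$$

As $w_j\le\eta\sqrt{h_j/\kappa}$, Cauchy–Schwarz gives $\sum_{j\le k}w_j\le\eta\sqrt{t(9+4\ell(t))}\le1$. Lemmas 3.2(c) and 3.1 now yield $G_t\ge\ell(t)-1$. ∎

Since $\ell(t)\le t/(2\sqrt\kappa)$, the hypothesis of the proposition holds whenever

$$9\eta^2t+2(\eta t)^2/\sqrt\kappa\le1. \tag{5}$$

*Proof of Theorem 1.2 for `PCG`.* Here $\eta t\le1/10$. So (5) holds, and $\ell(t)\ge 2t/(5\sqrt\kappa)$. The error is $\sqrt{f_t/f_0}\le2e^{-t/(5\sqrt\kappa)}$. ∎

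*Proof of the upper bound in Theorem 1.1.* If $\eta>\kappa^{-1/4}/9$, then $\Lambda(t)=O(1)$, and the bound follows from $f_t\le f_0$.

Otherwise, let $t'=\min(t,\lfloor\kappa^{1/4}/(2\eta)\rfloor)$, which satisfies (5). As $1+2\eta(k+1)\le3(1+\eta k)$,

$$\ell(t')\ge\frac{\ln(1+\eta t')}{6\eta\sqrt\kappa}.$$

If $t'<t$, then $\eta t'\ge\kappa^{1/4}/4$, and so $\ln(1+\eta t')\ge\frac18\ln(1+\sqrt\kappa)$. Whether or not $t'<t$, we get $\ell(t')\ge\Lambda(t)/56$. Thus $f_t\le f_{t'}\le e^{1-\Lambda(t)/56}f_0$. ∎

### 3.2 LocalCG

We view `LocalCG` as a run of (1) with a larger inner error.

*Proof of Theorem 1.2 for `LocalCG`.* Again set $s_k=p_k/\rho_k$. Then $s_k=z_k/\rho_k+\theta_ks_{k-1}$, where $\theta_k$ makes $s_k$ conjugate to $s_{k-1}$. The relations (2) still hold. So the iterates are those of (1) with $e_k$ replaced by

$$\tilde e_k=e_k+(\theta_k-1)\rho_ks_{k-1},$$

which is orthogonal to $r_k$. Conjugacy has three consequences.

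First, $\|s_k\|_A\le\|z_k\|_A/\rho_k$, so $N_k\le1+\eta^2\le4/3$.

Second, $r_k$ is orthogonal to both $s_{k-1}$ and $s_{k-2}$, and hence to $z_{k-1}$.

Third, substituting $As_{k-1}=(r_{k-1}-r_k)/\gamma_{k-1}$ in $\langle s_k,As_{k-1}\rangle=0$ gives

$$(1-\theta_k)\rho_k=\langle z_k,r_{k-1}\rangle=\langle e_k,r_{k-1}\rangle-\langle r_k,e_{k-1}\rangle .$$

Therefore

$$\|\tilde e_k\|\le\eta\|r_k\|\left(1+2\|r_{k-1}\|\|s_{k-1}\|\right).$$

Let $\ell=2t/(5\sqrt\kappa)$. We may assume that $\ell\ge1$ and $G_t\le\ell$. Define $w_j$ using $\tilde e_j$, and suppose that $\sum_{j<k}w_j\le1$ for some $k<t$. By Lemma 3.2(a), for $1\le j\le k$,

$$\|r_{j-1}\|\|s_{j-1}\|\le2\sqrt{\kappa/h_{j-1}}\le2\sqrt{4\kappa g_{j-1}/3}.$$

So $w_j\le\eta\sqrt{h_j/\kappa}+5\eta\sqrt{h_jg_{j-1}}$, with the second term absent for $j=0$. By Lemma 3.2(b), $\sum_{j\le k}h_j\le\kappa(9+4\ell)\le13\kappa\ell$. Cauchy–Schwarz then gives

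$$\sum_{j\le k}w_j\le\eta\sqrt{13t\ell}+5\eta\,\ell\sqrt{13\kappa}\le10\eta t\le1 .$$

By induction, Lemma 3.2(c) applies with $k=t$. Since $N_j\le4/3$, it gives $G_t\ge\ell-1$. ∎

## 4. STALLING

We now prove the lower bound in Theorem 1.1. We identify $\mathbb R^{2n}$ with $\mathbb C^n$, so that $\langle y,y'\rangle=\mathrm{Re}\,y^*y'$. The matrix $A$ will be real and diagonal, $B=I$, and the inner solver returns

$$z_k=(1+i\delta)\,r_k .$$

This answer is $\delta$-accurate, and $e_k=i\delta r_k$ is orthogonal to $r_k$. We use the following notation:

$$a_k=r_k^*Ar_k/\rho_k,\qquad I_k=\mathrm{Im}\,r_k^*As_k,\qquad I_{-1}=0 .$$

**Lemma 4.1 (Rotation).** *For all $k\ge0$,*

$$I_k=I_{k-1}+\delta a_k,\qquad C_k=C_{k-1}+\delta(I_k+I_{k-1}),\qquad N_k+N_k'=C_k+C_{k-1}+a_k,$$

*and*

$$I_{k-1}^2\le a_kC_{k-1}+a_k^2/4. \tag{6}$$

*Proof.* Since $r_k-r_{k-1}$ is a real multiple of $As_{k-1}$, we have $\mathrm{Im}\,r_k^*As_{k-1}=I_{k-1}$. The three identities now follow from (1), (4) and (3), respectively.

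By (3), $r_k^*As_{k-1}=C_{k-1}-N_k'+iI_{k-1}$. Cauchy–Schwarz in the $A$-inner product gives

$$(C_{k-1}-N_k')^2+I_{k-1}^2\le a_kN_k'.$$

Maximizing $a_kN-(C_{k-1}-N)^2$ over real $N$ yields (6). ∎

For example, let $A=I$ and $n=1$. Then $a_k=1$, $C_k=\delta^2(k+1)^2$ and $N_{k+1}'=N_k-1$, so $N_k=1+\delta^2(k+1)^2$. The squared error tends to

$$\prod_{k\ge1}\frac{\delta^2k^2}{1+\delta^2k^2}=\frac{\pi/\delta}{\sinh(\pi/\delta)}>0 .$$

So even on the 2-by-2 identity, `PCG` can converge to the wrong vector for every $\delta>0$.

### 4.1 The Instance

To obtain the dependence on $\kappa$, we use the Chebyshev spectrum. Let $\mu=1/\kappa$, and set

$$\lambda(u)=\frac{1+\mu}2-\frac{1-\mu}4\left(u+\frac1u\right),\qquad u_0=\frac{1-\sqrt\mu}{1+\sqrt\mu},$$

so that $\lambda(u_0)=0$. Let $\nu$ be the distribution of $\lambda(u)$ for $u$ uniform on the unit circle. It is supported on $[\mu,1]$. Let $\omega$ be the distribution of $\lambda(u)$ when $u$ is weighted by the Poisson kernel at $u_0$. On the circle,

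$$\frac{1-u_0^2}{|1-u_0u|^2}=\frac{\sqrt\mu}{\lambda(u)},$$

and so $\lambda\,d\omega=\sqrt\mu\,d\nu$.

**Lemma 4.2 (Two Integrals).** *For every $\theta>0$,*

$$\int\ln|\lambda-\theta|\,d\nu\ge-\ln8\qquad\text{and}\qquad\int\ln\left|1-\frac\lambda\theta\right|d\omega\ge-\frac{9\sqrt\mu}{1+\theta}.$$

*Proof.* The function $u(\lambda(u)-\theta)$ is a polynomial in $u$, so the logarithm of its modulus is subharmonic.At $0$ its modulus is $(1-\mu)/4\ge1/8$, which proves the first inequality.

At $u_0$ its modulus is $u_0\theta$. So the second integral is at least $\ln u_0\ge-3\sqrt\mu$, which suffices for $\theta<2$. For $\theta\ge2$, use $\ln(1-\lambda/\theta)\ge-2\lambda/\theta$ and $\int\lambda\,d\omega=\sqrt\mu$. ∎

Let $T=\lceil100\sqrt\kappa/\delta\rceil$ and $n=T+1$. Let $\lambda_j\in[\mu,1]$ and $\omega_j>0$ be the nodes and weights of the $n$-point Gauss quadrature for $\omega$, which is exact for polynomials of degree at most $2T+1$. Our instance is

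$$A=\mathrm{diag}(\lambda_j),\qquad b_j=\sqrt{\lambda_j\omega_j}.$$

It has $f_0=1$. Let $J_t$ be the positive definite tridiagonal $t$-by-$t$ matrix defined by

$$y^TJ_ty=\sum_{k<t}N_k\left(y_k-\frac{\|r_{k+1}\|}{\|r_k\|}\,y_{k+1}\right)^2,\qquad\text{where }y_t=0 .$$

Its determinant is $\prod_{k<t}N_k$. Let $P_t(\zeta)=\prod_\theta(1-\zeta/\theta)$, the product being over the eigenvalues of $J_t$.

**Lemma 4.3 (Residual Polynomials).** *We have $r_t=P_t((1+i\delta)A)\,b\ne0$ for all $t$. For $t\le T$,*

$$f_t\ge\int P_t^2\,d\omega\qquad\text{and}\qquad\rho_t/\rho_0\ge\int P_t^2\,d\nu .$$

*Proof.* Suppose that $r_0,\dots,r_{t-1}$ are non-zero. Eliminating $s_k$ from (1) shows that $r_k=Q_k((1+i\delta)A)\,b$ for $k\le t$. Here $Q_0=1$ and

$$\zeta Q_k=N_k(Q_k-Q_{k+1})+N_k'(Q_k-Q_{k-1}).$$

Thus $Q_t$ has degree $t$ and $Q_t(0)=1$. If $y_k=Q_k(\zeta)/\|r_k\|$ for $k<t$, these equations say that $J_ty=\zeta y$ exactly when $Q_t(\zeta)=0$.

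The off-diagonals of $J_t$ are non-zero. So it has $t$ distinct eigenvalues, and each eigenvector is determined from its first entry by this recurrence. Hence $Q_t=P_t$.

For real $\lambda$ and $\theta$,

$$|1-(1+i\delta)\lambda/\theta|^2=(1-\lambda/\theta)^2+(\delta\lambda/\theta)^2 .$$

So $r_t\neq0$ and $|P_t((1+i\delta)\lambda_j)|\ge|P_t(\lambda_j)|$. The two inequalities follow from the exactness of the quadrature. ∎

### 4.2 The Lower Bound

**Lemma 4.4 (Shrinking Steps).** *If $\delta k\ge50$, then $N_k\ge(\delta k/50)^2$.*

*Proof.* Let $m=\lceil1/\delta\rceil$, so that $m\ge2$ and $\delta m\le3/2$. We first show that $I_{m-1}\ge1/56$. By Lemma 4.3, Jensen's inequality and Lemma 4.2,

$$\prod_{k<m-1}\frac{N_{k+1}'}{N_k}=\frac{\rho_{m-1}}{\rho_0}\ge\frac{64^{-(m-1)}}{\prod_{k<m-1}N_k^2}.$$

So the $2(m-1)$ numbers $N_k$ and $N_{k+1}'$ with $k<m-1$ have geometric mean at least $1/8$. Therefore

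$$\sum_{k<m}(N_k+N_k')\ge m/8 .$$

On the other hand, Lemma 4.1 shows that $I_k$ and $C_k$ are non-negative and increasing, and that $C_{m-1}\le2\delta mI_{m-1}\le3I_{m-1}$. It also gives

$$\sum_{k<m}(N_k+N_k')\le2mC_{m-1}+I_{m-1}/\delta\le7mI_{m-1}.$$

Thus $I_{m-1}\ge1/56$.

Next, let $q=1/224$. We claim that for all $k\ge m$,

$$I_{k-1}^2\ge qC_{k-1}+q^2/4\qquad\text{and}\qquad a_k\ge q .$$

The first inequality holds for $k=m$ because $q\le I_{m-1}/4$ and $C_{m-1}\le3I_{m-1}$. By (6), it implies the second. The second carries the first from $k$ to $k+1$, because Lemma 4.1 gives

$$I_k^2-I_{k-1}^2=a_k(C_k-C_{k-1}).$$

It follows that $I_k\ge q\delta(k+1)$ for all $k\ge m-1$. If $\delta k\ge50$, then $k\ge2m$, and

$$C_k\ge q\delta^2\sum_{j=m}^k(j+1)\ge q\delta^2k^2/4\ge2(\delta k/50)^2\ge2 .$$

By (3), $C_k\le N_k+\sqrt{N_k}$. So $N_k\ge1$, and hence $N_k\ge C_k/2$. ∎

Short steps force most roots of $P_t$ to lie far above the spectrum, where they are of little use.

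**Lemma 4.5 (Few Small Roots).** *For all $t\ge1$,*

$$\mathrm{tr}\,(I+J_t)^{-1}=O\left(\ln(1+\delta t)/\delta\right).$$

*Proof.* As $\|r_{j+1}-r_j\|^2\le\gamma_j$, the ratio $\|r_{j+1}\|/\|r_j\|$ is within $N_j^{-1/2}$ of $1$. So, for every $y$,

$$\sum_{j<t}N_j(y_j-y_{j+1})^2\le2\,y^T(I+J_t)\,y .$$

If $\delta k\ge50$, then Cauchy–Schwarz and Lemma 4.4 give

$$y_k^2=\sum_{j=k}^{t-1}(y_j^2-y_{j+1}^2)\le2\|y\|\left(\sum_{j=k}^{t-1}(y_j-y_{j+1})^2\right)^{1/2}\le\frac{150}{\delta k}\,y^T(I+J_t)\,y .$$

So the $k$th diagonal entry of $(I+J_t)^{-1}$ is at most $150/(\delta k)$ for these $k$. Every diagonal entry is also at most $1$. Thus the $k$th entry is at most $151/(1+\delta k)$ for all $k$, and we sum over $k<t$. ∎

*Proof of the lower bound in Theorem 1.1.* For $t\le T$, Lemma 4.3, Jensen's inequality, and Lemmas 4.2 and 4.5 give

$$\ln(1/f_t)\le18\sqrt\mu\;\mathrm{tr}\,(I+J_t)^{-1}=O\left(\frac{\ln(1+\delta t)}{\delta\sqrt\kappa}\right).$$

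This is $O(\Lambda(t))$, because $\delta t\le101\min(\delta t,\sqrt\kappa)$.

For $k\ge T$, Lemma 4.4 gives $g_k\le1/N_k\le(50/(\delta k))^2\le1/4$. So, for every $t>T$,

$$\ln(f_T/f_t)\le2\sum_{k\ge T}g_k=O\left(\frac1{\delta^2T}\right)=O\left(\frac1{\delta\sqrt\kappa}\right)=O(\Lambda(t)). \qquad ∎$$

## 5. FULL ORTHOGONALIZATION

In this section we do not rescale the answers. Thus $z_k=r_k+e_k$ with $\|e_k\|\le\delta\|r_k\|$.

*Proof of the upper bound in Theorem 1.3.* Let $T=\lceil7\sqrt\kappa+192\delta^2\kappa\rceil$. We show that $f_{a+T}\le f_a/2$ for every $a$. All sums below are over $a\le k<a+T$.

A line search along $z_k$ shows that

$$f_k-f_{k+1}\ge\langle r_k,z_k\rangle^2/\|z_k\|^2\ge\tfrac34\rho_k .$$

So $\sum\rho_k\le\frac43f_a$. It follows that

$$\sum\|z_k\|^2\le3f_a\qquad\text{and}\qquad E\stackrel{\rm def}{=}\sum\|e_k\|\le\delta\sqrt{4Tf_a/3}.$$

Let $Z_k=z_a+\dots+z_k$, and let $Z$ be the largest of the norms $\|Z_k\|$ for $a\le k<a+T$. As $r_k\perp Z_{k-1}$,

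$$\|Z_k\|^2=\|Z_{k-1}\|^2+2\langle e_k,Z_{k-1}\rangle+\|z_k\|^2 .$$

Thus $Z^2\le2EZ+3f_a$, which gives $Z\le2E+\sqrt{3f_a}$. Hence $\|\sum r_k\|\le3E+\sqrt{3f_a}$.

As $r_k\perp x_k-x_a$, we have $f_k=\langle r_k,d_a\rangle$. Therefore

$$Tf_{a+T}\le\Big\langle\sum r_k,\,d_a\Big\rangle\le\sqrt{3\kappa}\,\big(1+2\delta\sqrt T\big)f_a\le Tf_a/2. \qquad ∎$$

This proof only needs $x_{k+1}$ to be optimal in $x_k+\mathrm{span}(z_k,Z_k,x_k-x_a)$. So the upper bound also holds for the method, due essentially to Nemirovski [13], that searches these three directions and restarts every $T$ steps. That method stores a constant number of vectors.

*Proof of the lower bound in Theorem 1.3.* Let

$$\xi=\max\left(\sqrt\kappa,\ \delta^2(\kappa-1)\right),\qquad q=\frac{\xi-1}{\xi+1}.$$

Let $H_{jk}=q^{|j-k|}$ for $0\le j,k\le t$, and let $\chi_0,\dots,\chi_t$ be the coordinate vectors. Take $A=H^{-1}$ and $b=\chi_0$.

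The matrix $(1-q^2)A$ is tridiagonal, with off-diagonals $-q$ and diagonal $(1,1+q^2,\dots,1+q^2,1)$. The absolute row sums of both $A$ and $H$ are at most $\xi$. So the eigenvalues of $A$ lie in $[1/\xi,\xi]$.

Let the inner solver return $z_k=r_k$. Then `FullCG` and `LocalCG` both reduce to the unpreconditioned conjugate gradient, whose iterates are

$$x_k=H\chi_0-q^kH\chi_k .$$

Indeed, this vector lies in the span of $\chi_0,\dots,\chi_{k-1}$, and its residual $q^k\chi_k$ is orthogonal to that span. The error after $t$ steps is $q^t\ge e^{-3t/\xi}$, and $\xi\ge\tau/3$.

It remains to exhibit a preconditioner for which these answers are $\delta$-accurate. If $\xi=\sqrt\kappa$, take $B=I$. Otherwise, take

$$B=(I+\delta^2H)^{-1}.$$

Then $B^{-1}A=A+\delta^2I$ has condition number at most $1+\xi/\delta^2=\kappa$. Since $B\preccurlyeq\delta^{-2}H^{-1}$,

$$\|\chi_k-B^{-1}\chi_k\|_B^2=\delta^4\chi_k^THBH\chi_k\le\delta^2\le\delta^2\,\|B^{-1}\chi_k\|_B^2 . \qquad ∎$$

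## 6. SOLVING LINEAR SYSTEMS

We now apply Theorem 1.2 to the recursion of [17]. A *$\kappa$-chain* consists of positive semi-definite matrices $A_0,B_0,A_1,\dots,B_{r-1},A_r$ with the following properties, where $m_i$ bounds both the dimension of $A_i$ and its number of non-zeros.

1. $A_i$ and $B_i$ have the same nullspace, and relative condition number at most $\kappa$.
2. $B_i=L_i\,\mathrm{diag}(I,A_{i+1})\,L_i^T$, where $L_i$ is invertible and systems in $L_i$ and $L_i^T$ can be solved in time $O(m_i)$.

> $y=$ `RecursiveCG`$(i,b)$, for $b$ in the range of $A_i$
>
> (1) If $i=r$, multiply $b$ by a precomputed pseudo-inverse of $A_r$.
>
> (2) Otherwise, return `PCG`$(A_i,B_i,b,t)$, where $t=\lceil10\sqrt\kappa\ln(100\kappa)\rceil$. Solve each system in $B_i$ through its factorization, calling `RecursiveCG` for the system in $A_{i+1}$.

**Theorem 6.1 (Recursive CG).** *Given a $\kappa$-chain, `RecursiveCG`$(i,b)$ returns a $(1/(12t))$-accurate solution of $A_iy=b$. If $m_{i+1}\le m_i/(2t)$ for all $i$, then systems in $A_0$ can be solved to error $\epsilon\le1/2$ in time*

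$$O\left(m_0\,(\sqrt\kappa\log\kappa+m_r)\log(1/\epsilon)\right).$$

*The same holds with `LocalCG` in place of `PCG`.*

*Proof.* Let $\delta=1/(12t)$. We use downward induction on $i$, the case $i=r$ being exact.

Let $z=L_i^{-T}(y_1,y_2)$ be the exact solution of a system in $B_i$. The algorithm replaces $y_2$ by a $\delta$-accurate $\tilde y_2$. The resulting vector $\tilde z$ satisfies

$$\|\tilde z-z\|_{B_i}=\|\tilde y_2-y_2\|_{A_{i+1}}\le\delta\|y_2\|_{A_{i+1}}\le\delta\|z\|_{B_i}.$$

By Theorem 1.2, the error at level $i$ is at most $2/(100\kappa)^2\le\delta$.

One call at level $0$ makes at most $t^i$ calls at level $i$, and $t^im_i\le2^{-i}m_0$. So it takes time

$$O\Big(\sum_{i<r}t^{i+1}m_i+t^rm_r^2\Big)=O\big(m_0(t+m_r)\big).$$

Applying it to the current residual $O(\log(1/\epsilon))$ times reduces the error to $\epsilon$. ∎

For a graph with $n$ vertices and $m$ edges, and any $\kappa$ between a fixed constant and $m$, the algorithm of Koutis, Miller and Peng [10] finds a preconditioner with relative condition number at most $\kappa$ and $n-1+(m/\kappa)\log^{O(1)}n$ edges. It runs in nearly-linear time and succeeds with high probability. Eliminating the vertices of degree one and two leaves $(m/\kappa)\log^{O(1)}n$ non-zeros.

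Taking $\kappa$ to be a large enough power of $\log n$ and repeating this step produces a chain that satisfies the hypothesis of Theorem 6.1, with $m_r=\log^{O(1)}n$. Laplacian systems are thus solved in time $m\log^{O(1)}n\,\log(1/\epsilon)$ with the conjugate gradient at every level. The outer restarts in the proof have a purpose: by Theorem 1.1, no fixed inner accuracy guarantees that a single long run of `PCG` converges.
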